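\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remrk}{Remark}
\newtheorem{definitn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\challenge}[1]{\begin{center}\fbox{\begin{minipage}{0.95\columnwidth}#1\end{minipage}}\end{center}}

\begin{document}

\title{An Elementary Proof of Restricted Isometry for Fronthaul Compression in Cloud-RAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cloud radio access network (C-RAN) with few active users, each remote
radio head can shorten its received vector by a random projection before
forwarding it. Rao and Lau justified this scheme by proving that the
end-to-end measurement matrix, which combines the projections with the
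fading channel, has the \emph{restricted isometry property} of order $k$
once the fronthaul carries $O(\delta^{-2}k\log^{6}N)$ measurements, where
$N$ is the number of users and $\delta$ is the distortion. Their proof rests
on the chaining estimate of Rudelson and Vershynin. In this paper, we give a
short, self-contained proof that uses only a sampling identity, a Gaussian
integral and union bounds over $1/4$-nets. It gives the full theorem, and it
lowers the number of measurements to $O(\delta^{-2}k\log(eN/k)\log N)$. We
also show that two logarithmic factors are necessary in general.
\end{abstract}

\begin{IEEEkeywords}
Cloud radio access network (C-RAN), fronthaul compression, restricted
isometry property (RIP), Gaussian quadratic forms, empirical method.
\end{IEEEkeywords}

\section{Introduction}

A \emph{cloud radio access network} (C-RAN) collects the signals of many
remote radio heads (RRHs) at a central processor, and the \emph{fronthaul}
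links that carry these signals are expensive. When only a few of the $N$
users transmit at a time, compressive sensing (CS) offers a way to lighten
the links. Rao and Lau \cite{RL} proposed that each of the $M$ RRHs forward
$R$ random linear combinations of its received symbols. Their main theorem
\cite[Thm.~3]{RL} states that, if there are enough RRHs and $MR$ is at least
of order $\delta^{-2}k\log^{6}N$, the resulting measurement matrix $\Theta$
has the \emph{restricted isometry property} (RIP) \cite{CT} with high
probability. Their guarantees for user detection and uplink capacity are
built on this theorem.

Several methods are available for proving the RIP. For matrices with i.i.d.\
sub-Gaussian entries, it is enough to combine concentration for one vector
with a union bound over a net \cite{BDDW}. However, both the rows and the
columns of $\Theta$ are dependent. The proof in \cite{RL}, which is the only
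earlier one we know, therefore conditions on the channel and follows the
analysis of the random demodulator \cite{TLDRB}. It uses symmetrization, the
Rudelson--Vershynin lemma \cite{RV} (proved by chaining), a tail inequality
for sums in Banach spaces, and an adaptation of the RIP theorem for
independent columns in \cite{V}. Results on random block diagonal matrices
\cite{EYRW,KBM} also rely on chaining, through bounds for suprema of chaos
processes. Recently, sharper bounds for sampled Fourier matrices were
obtained by entropic descent \cite{BIK}, but that argument still works
through many amplitude levels.

In this paper, we return to the net argument of \cite{BDDW}. We condition on
the \emph{compression matrices} instead of the channel, so that
$\|\Theta\mb{x}\|^{2}$ becomes a Gaussian quadratic form. The closest earlier
idea is due to Krahmer and Ward \cite{KW}, who showed that a fixed RIP matrix
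with random column signs nearly preserves the norm of any given vector with
high probability. Here the fading takes the place of their signs. They sort
the coordinates into blocks and estimate three kinds of terms separately,
using Hoeffding's inequality and a Hanson--Wright inequality for two of them.
We shall need just one exponential moment. There are two obstacles.
\begin{itemize}
\item \textbf{Dense Signals at a Single RRH.} One RRH may forward far fewer
than $k$ measurements, so the RIP of its own compression matrix does not
cover the vector it receives. We extend that RIP to all vectors at the cost
of an $\ell_{1}$ term (Lemma~\ref{lem:transfer}). This step is a form of
Oliveira's transfer principle \cite[Lemma~5.1]{O}, which is based on Maurey's
empirical method.
\item \textbf{Large Eigenvalues of the Quadratic Form.} The distortion at an
RRH can have a few eigenvalues that are too large for a direct Chernoff
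bound. We subtract a small multiple of the received energy, which caps the
eigenvalues from above. Lemma~\ref{lem:gauss} lets us use this cap while
keeping the mean and variance of the original form.
\end{itemize}

We recall the model in Section II. In Section III, we prove the two lemmas
and state the RIP theorem, which contains \cite[Thm.~3]{RL} and has two
logarithmic factors in place of six. Its proof is completed in
Appendix~\ref{app:main}. In Section IV, which is not needed for that proof,
we show that both factors are necessary.

\textit{Notations}: We write $(\cdot)^{H}$ for the conjugate transpose,
$\mathrm{tr}(\cdot)$ for the trace, and $\mb{e}_{c}$ for the $c$-th
coordinate vector. The Euclidean, $\ell_{1}$ and Frobenius norms are
$\|\cdot\|$, $\|\cdot\|_{1}$ and $\|\cdot\|_{F}$. For Hermitian matrices,
$\mb{B}\preceq\mb{F}$ means that $\mb{F}-\mb{B}$ is positive semidefinite. A
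vector is $k$-sparse if it has at most $k$ nonzero entries. The complement of
an event $\mathcal{F}$ is $\overline{\mathcal{F}}$, and $\log$ is the natural
logarithm.

\section{System Model}

\subsection{Uplink Channel}

We use the model of \cite{RL}. There are $M$ RRHs and $N_{c}$ subcarriers,
with $K$ users on each subcarrier, so that $N\triangleq KN_{c}$. The
transmitted vector $\mb{x}\in\mathbb{C}^{N}$ consists of blocks
$\mb{x}^{[1]},\dots,\mb{x}^{[N_{c}]}\in\mathbb{C}^{K}$. Apart from noise,
which plays no role in the RIP, the $i$-th RRH receives
$\mb{y}_{i}=\mb{H}_{i}\mb{x}\in\mathbb{C}^{N_{c}}$, where
\begin{equation}
\mb{y}_{i}(c)=\sum_{u=1}^{K}g_{iu}^{[c]}h_{iu}^{[c]}\,\mb{x}^{[c]}(u).
\label{eq:y}
\end{equation}

\begin{assumption}[Fading Coefficients]\label{ass}
The $h_{iu}^{[c]}$ are i.i.d.\ $\mathcal{CN}(0,1)$ and independent of the
large scale gains $g_{iu}^{[c]}$. The gains satisfy
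$0\le g_{iu}^{[c]}\le\bar{g}$ and $\sum_{i=1}^{M}(g_{iu}^{[c]})^{2}=M$ for
every user $(c,u)$.
\end{assumption}

Note that $\bar{g}\ge1$. We condition on the gains throughout and treat them
as constants. The further assumptions on their distribution in \cite{RL} are
not needed.

\subsection{Compression on the Fronthaul}

\begin{definitn}[Measurement Matrix \cite{RL}]
The $i$-th RRH forwards $\mb{A}_{i}\mb{y}_{i}$, where
$\mb{A}_{i}\in\mathbb{C}^{R\times N_{c}}$ has entries
$\mb{A}_{i}(r,c)=e^{j\theta_{irc}}/\sqrt{MR}$. The phases are i.i.d., uniform
on $[0,2\pi)$ and independent of the channel. The matrix
$\Theta\in\mathbb{C}^{MR\times N}$ is obtained by stacking
$\mb{A}_{1}\mb{H}_{1},\dots,\mb{A}_{M}\mb{H}_{M}$.
\end{definitn}

\begin{definitn}[Restricted Isometry Constant \cite{CT}]
For a matrix $\Phi$, let $\delta_{k}(\Phi)$ be the maximum of
$\bigl|\|\Phi\mb{x}\|^{2}-1\bigr|$ over all $k$-sparse complex unit vectors
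$\mb{x}$. We denote the event $\{\delta_{k}(\Theta)\le\delta\}$ by
$\mathcal{E}_{k,\delta}$.
\end{definitn}

\section{RIP Analysis of the Aggregate Measurement Matrix}

In this section, we first isolate the distortion caused by compression and
give the two lemmas that control it. We then state the main result.

\subsection{Analysis of the Distortion at One RRH}

Let $\mb{H}^{[c]}$ be the $M\times K$ matrix with entries
$g_{iu}^{[c]}h_{iu}^{[c]}/\sqrt{M}$, and let
$\mb{E}_{i}\triangleq M\mb{A}_{i}^{H}\mb{A}_{i}-\mb{I}$. Then
$\|\Theta\mb{x}\|^{2}=S(\mb{x})+Q(\mb{x})$, where
\begin{equation}
S(\mb{x})\triangleq\frac{1}{M}\sum_{i=1}^{M}\|\mb{y}_{i}\|^{2}
=\sum_{c=1}^{N_{c}}\|\mb{H}^{[c]}\mb{x}^{[c]}\|^{2},\qquad
Q(\mb{x})\triangleq\frac{1}{M}\sum_{i=1}^{M}\mb{y}_{i}^{H}\mb{E}_{i}\mb{y}_{i}.
\label{eq:split}
\end{equation}
The received energy $S$ involves only matrices with independent Gaussian
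entries. For the distortion $Q$, we use two facts.
\begin{itemize}
\item \textbf{Observation I}: The columns of $\sqrt{M}\mb{A}_{i}$ are unit
vectors. Hence $\mb{E}_{i}$ has zero diagonal, and its entries have modulus
at most $1$.
\item \textbf{Observation II}: For a fixed unit vector $\mb{x}$, the
$MN_{c}$ variables in (\ref{eq:y}) are independent Gaussians. Hence we may
write $\mb{y}_{i}=\mb{D}_{i}\bxi_{i}$, where the
$\bxi_{i}\sim\mathcal{CN}(\mb{0},\mb{I})$ are independent of each other and
of the compression matrices, and $\mb{D}_{i}$ is the nonnegative diagonal
matrix with
$\mb{D}_{i}(c,c)^{2}=\sum_{u}(g_{iu}^{[c]})^{2}|\mb{x}^{[c]}(u)|^{2}$. In
particular, $\|\mb{D}_{i}\|_{F}\le\bar{g}$.
\end{itemize}

\challenge{Challenge 1: Control $Q(\mb{x})$ with a failure probability small
enough for a union bound over a net of $k$-sparse vectors, even when
$R\ll k$.}

The first lemma is the zero-diagonal form of the transfer principle. We
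include its proof.

\begin{lemma}[Transfer from Sparse Vectors, after \cite{O}]\label{lem:transfer}
Let $\mb{E}$ be Hermitian with zero diagonal, and let $t\ge2$ be an integer.
If $|\mb{v}^{H}\mb{E}\mb{v}|\le\eta\|\mb{v}\|^{2}$ for every $t$-sparse
$\mb{v}$, then for every $\mb{y}$,
\[
|\mb{y}^{H}\mb{E}\mb{y}|\le\eta\|\mb{y}\|^{2}+\frac{\eta}{t-1}\|\mb{y}\|_{1}^{2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\mb{y}\ne\mb{0}$. Consider the random vector that equals
$\|\mb{y}\|_{1}\frac{\mb{y}(c)}{|\mb{y}(c)|}\mb{e}_{c}$ with probability
$|\mb{y}(c)|/\|\mb{y}\|_{1}$. Its mean is $\mb{y}$. The sum $\mb{v}$ of $t$
independent copies is $t$-sparse and, as $\mb{E}$ has zero diagonal,
\[
\Ex(\mb{v}^{H}\mb{E}\mb{v})=t(t-1)\,\mb{y}^{H}\mb{E}\mb{y},\qquad
\Ex\|\mb{v}\|^{2}=t(t-1)\|\mb{y}\|^{2}+t\|\mb{y}\|_{1}^{2}.
\]
Take expectations in the hypothesis and divide by $t(t-1)$.
\end{IEEEproof}

The second lemma modifies the classical computation for Gaussian quadratic
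forms (see, e.g., \cite{LM}), which is the case $\mb{B}=\mb{F}$. Its point is
that the eigenvalue condition concerns only $\mb{B}$, while the bound
involves only $\mb{F}$.

\begin{lemma}[Gaussian Integral with Two Majorants]\label{lem:gauss}
Let $\bxi\sim\mathcal{CN}(\mb{0},\mb{I})$, and let $\mb{B},\mb{F}$ be
Hermitian with $\mb{B}\preceq\mb{F}$ and $\mb{B}\preceq\frac{1}{2}\mb{I}$.
Then
\[
\Ex\exp(\bxi^{H}\mb{B}\bxi)\le\exp\left(\mathrm{tr}(\mb{F})+\|\mb{F}\|_{F}^{2}\right).
\]
\end{lemma}
\begin{IEEEproof}
By unitary invariance, we may assume that $\mb{B}$ is diagonal, with entries
$\beta_{l}$. The $|\bxi(l)|^{2}$ are independent exponential variables with
mean $1$, so the expectation is $\prod_{l}(1-\beta_{l})^{-1}$. Let
$f_{l}=\mb{F}(l,l)$ and $z_{l}=\min(f_{l},\frac12)$, so that
$\beta_{l}\le z_{l}$. Since $-\log(1-z)\le z+z^{2}$ for all $z\le\frac12$,
\[
-\log(1-\beta_{l})\le-\log(1-z_{l})\le z_{l}+z_{l}^{2}\le f_{l}+f_{l}^{2}.
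\]
Sum over $l$ and use $\sum_{l}f_{l}^{2}\le\|\mb{F}\|_{F}^{2}$.
\end{IEEEproof}

\subsection{Sufficient Conditions for the RIP}

The two lemmas lead to the following theorem. In it, $C$ is an absolute
constant; the unoptimized value $C=3\cdot10^{6}$ suffices.

\begin{thm}[RIP with Two Logarithmic Factors]\label{thm:main}
Let $0<\delta<1$, $1\le k\le N$ and $k_{0}=\min(K,k)$. If
\begin{align}
N\ge M&\ge C\bar{g}^{2}\delta^{-2}\left(k_{0}\log\frac{eK}{k_{0}}+\log N\right),\label{eq:M}\\
MR&\ge C\bar{g}^{4}\delta^{-2}\,k\log\frac{eN}{k}\,\log N,\label{eq:MR}
\end{align}
then $\Pr(\mathcal{E}_{k,\delta})\ge1-3/N$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{cor}[The Theorem of Rao and Lau]\label{cor}
Let $0<\delta<1$, $k\ge1$, $k_{0}=\min(K,k)$,
$C_{1}=2C\bar{g}^{2}\delta^{-2}$ and $C_{2}=2C\bar{g}^{4}$. If
\[
KN_{c}\ge M\ge C_{1}k_{0}\log\frac{eK}{k_{0}}\,\log^{2}(KN_{c})
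\quad\text{and}\quad
R\ge\frac{C_{2}\delta^{-2}k\log^{6}(KN_{c})}{M},
\]
then $\Pr(\mathcal{E}_{k,\delta})\ge1-\frac{4}{KN_{c}}$.
\end{cor}
\begin{IEEEproof}
The claim is empty for $N\le4$, and replacing $k$ by $\min(k,N)$ changes
neither $k_{0}$ nor the event. So let $N\ge5$ and $k\le N$. Then
$\log N\ge1$, $k_{0}\log(eK/k_{0})\ge1$ and $\log(eN/k)\le2\log N$, and the
hypotheses imply (\ref{eq:M}) and (\ref{eq:MR}).
\end{IEEEproof}

\begin{remrk}[Strength of Corollary \ref{cor}]
Corollary~\ref{cor} is \cite[Thm.~3]{RL}. The dependence on $\delta$ is the
one given in the appendix of that paper: $C_{1}$ is proportional to
$\delta^{-2}$, and $C_{2}$ depends only on $\bar{g}$.
\end{remrk}

\begin{remrk}[Consequence for the Compression Rate]
With $s$ active users, the detection and capacity bounds of
\cite[Thms.~2 and~4]{RL} take $\Pr(\mathcal{E}_{2s,\delta})$ as an input. For
fixed $\delta$ and $\bar{g}$, Theorem~\ref{thm:main} supplies this input at a
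compression rate $R/N_{c}$ of order $s\log^{2}N/(MN_{c})$, rather than
$s\log^{6}N/(MN_{c})$.
\end{remrk}

\section{Lower Bound on the Fronthaul Loading Required for the RIP}

Rao and Lau suggested in a footnote that their exponent $6$ comes from the
method of proof, and Theorem~\ref{thm:main} confirms this. A matrix with
i.i.d.\ Gaussian entries needs only one logarithmic factor \cite{BDDW}, which
raises a second question.

\challenge{Challenge 2: Decide whether the structure of $\Theta$ forces the
second logarithmic factor in (\ref{eq:MR}).}

It does, because the support of $\mb{x}$ can be chosen in two stages: first
subcarriers whose compression vectors at one RRH are aligned, and then the
strongest user on each of them.

\begin{thm}[Necessary Number of Measurements]\label{thm:lower}
Suppose that all large scale gains equal $1$. Let $L$ be an integer with
$1\le L\le R$ and $N_{c}\ge4\cdot24^{L}k$. Then, with probability at least
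$1-2/k$,
\[
\delta_{k}(\Theta)\ge\frac{kL\log K}{4MR}-1.
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remrk}[Interpretation of Theorem \ref{thm:lower}]
Take $K=n$, $N_{c}=n^{3}$, $M=k=n^{2}$, $L=\lfloor\log_{24}(n/4)\rfloor$ and
$R=\lfloor\frac18L\log n\rfloor$. For fixed $\delta$ and large $n$, the
conditions on $M$ in Theorem~\ref{thm:main} and Corollary~\ref{cor} hold, and
$MR$ is of order $k\log^{2}N$. Yet $\delta_{k}(\Theta)\ge1$ with probability
at least $1-2/n^{2}$. Hence the factor $\log^{6}N$ in Corollary~\ref{cor} can
be replaced by $\log^{2}N$, but not by any function that is $o(\log^{2}N)$.
This limitation concerns the RIP, and does not exclude recovery of typical
signals from fewer measurements.
\end{remrk}

\section{Conclusion}

We have proved the RIP theorem of Rao and Lau by elementary means. Once the
compression matrices are fixed, the distortion at each RRH is a Gaussian
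quadratic form, and subtracting a small multiple of the received energy makes
a single Chernoff bound sufficient. The argument reduces the power of the
logarithm in the fronthaul loading from six to two, which is the best
possible in general.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first recall the standard net argument. We then define three events that
together imply $\mathcal{E}_{k,\delta}$, and bound their failure
probabilities in Lemmas~\ref{lem:F1}--\ref{lem:F3}.

\subsection{The Net Argument}

The facts in this subsection are well known \cite{BDDW,V}. By comparing
volumes, the unit sphere of $\mathbb{C}^{k}$ has a $1/4$-net with at most
$9^{2k}$ points. Moving a unit vector to the nearest net point changes a
Hermitian form by at most half of its operator norm, so this norm is at most
twice the largest modulus of the form on the net. For $k\le n$, let
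$\mathcal{N}_{n,k}\subset\mathbb{C}^{n}$ be the union of such nets over all
supports of size $k$. Then, for every $\Phi$ with $n$ columns,
\begin{equation}
|\mathcal{N}_{n,k}|\le\binom{n}{k}81^{k}\le\left(\frac{en}{k}\right)^{6k},\qquad
\delta_{k}(\Phi)\le2\max_{\mb{x}\in\mathcal{N}_{n,k}}\bigl|\|\Phi\mb{x}\|^{2}-1\bigr|.
\label{eq:net}
\end{equation}

\begin{lemma}[RIP for Independent Rows]\label{lem:rows}
Let $\Phi$ be a random matrix with $n$ columns, and let $m>0$. Suppose that
for each unit vector $\mb{x}$ we have $\|\Phi\mb{x}\|^{2}=\sum_{l}w_{l}X_{l}$,
where the constants $w_{l}\in[0,1/m]$ sum to $1$, and the $X_{l}\ge0$ are
independent with $\Ex X_{l}=1$ and $\Ex X_{l}^{p}\le p!$ for all integers
$p\ge2$. Then, for $k\le n$ and $0<\varepsilon\le1$,
\[
\Pr(\delta_{k}(\Phi)>\varepsilon)\le2\exp\left(6k\log\frac{en}{k}-\frac{m\varepsilon^{2}}{32}\right).
\]
\end{lemma}
\begin{IEEEproof}
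For $|z|\le\frac12$, the power series gives
$\Ex e^{zX_{l}}\le1+z+2z^{2}\le e^{z+2z^{2}}$. Since
$\sum_{l}w_{l}^{2}\le1/m$, it follows that
$\Ex\exp(\pm\lambda(\|\Phi\mb{x}\|^{2}-1))\le e^{2\lambda^{2}/m}$ for
$0\le\lambda\le m/2$. Markov's inequality with $\lambda=m\varepsilon/8$ gives
$\Pr(|\|\Phi\mb{x}\|^{2}-1|>\varepsilon/2)\le2e^{-m\varepsilon^{2}/32}$. Now
apply (\ref{eq:net}) and a union bound.
\end{IEEEproof}

\subsection{Reduction to Three Events}

We may assume $N\ge4$, since otherwise there is nothing to prove. Set
\[
\eta=\frac{\delta}{8},\qquad\mu=\sqrt{\frac{1000\log N}{R}},
\]
and define the events
\begin{align*}
\mathcal{F}_{1}:&\quad\delta_{k_{0}}(\mb{H}^{[c]})\le\eta\quad\text{for all }c;\\
\mathcal{F}_{2}:&\quad\max_{c,c'}|\mb{E}_{i}(c,c')|\le\mu\ \text{ and }\
|\mb{y}^{H}\mb{E}_{i}\mb{y}|\le\eta\|\mb{y}\|^{2}+\frac{2\mu^{2}}{\eta}\|\mb{y}\|_{1}^{2}
\quad\text{for all }i\text{ and all }\mb{y}\in\mathbb{C}^{N_{c}};\\
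\mathcal{F}_{3}:&\quad|Q(\mb{x})|\le\eta S(\mb{x})+\eta\quad\text{for all }\mb{x}\in\mathcal{N}_{N,k}.
\end{align*}
Suppose that $\mathcal{F}_{1}$ and $\mathcal{F}_{3}$ hold, and let
$\mb{x}\in\mathcal{N}_{N,k}$. Every block $\mb{x}^{[c]}$ is $k_{0}$-sparse, so
(\ref{eq:split}) gives $|S(\mb{x})-1|\le\eta$. Therefore
$|\|\Theta\mb{x}\|^{2}-1|\le\eta+\eta(1+\eta)+\eta\le4\eta$, and
(\ref{eq:net}) gives $\delta_{k}(\Theta)\le8\eta=\delta$. Consequently,
\[
\Pr(\overline{\mathcal{E}_{k,\delta}})\le\Pr(\overline{\mathcal{F}_{1}})
+\Pr(\overline{\mathcal{F}_{2}})+\Pr(\overline{\mathcal{F}_{3}}\mid\mathcal{F}_{2}),
\]
and Theorem~\ref{thm:main} follows from the next three lemmas.

\subsection{Probability Bounds}

\begin{lemma}[Fading Matrices]\label{lem:F1}
$\Pr(\overline{\mathcal{F}_{1}})\le1/N$.
\end{lemma}
\begin{IEEEproof}
For a unit vector $\mb{v}\in\mathbb{C}^{K}$, we have
$\|\mb{H}^{[c]}\mb{v}\|^{2}=\sum_{i}w_{i}X_{i}$, where the $X_{i}$ are
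independent exponential variables with mean $1$ (so $\Ex X_{i}^{p}=p!$) and
$w_{i}=\frac1M\sum_{u}(g_{iu}^{[c]})^{2}|\mb{v}(u)|^{2}$. By
Assumption~\ref{ass}, $\sum_{i}w_{i}=1$ and $w_{i}\le\bar{g}^{2}/M$.
Lemma~\ref{lem:rows} with $m=M/\bar{g}^{2}$ and condition (\ref{eq:M}) give
$\Pr(\delta_{k_{0}}(\mb{H}^{[c]})>\eta)\le2N^{-6}$. Sum over the $N_{c}\le N$
subcarriers.
\end{IEEEproof}

\begin{lemma}[Compression Matrices]\label{lem:F2}
$\Pr(\overline{\mathcal{F}_{2}})\le1/N$.
\end{lemma}
\begin{IEEEproof}
For a unit vector $\mb{v}\in\mathbb{C}^{N_{c}}$, we have
$M\|\mb{A}_{i}\mb{v}\|^{2}=\frac1R\sum_{r}X_{r}$ with independent
$X_{r}=|\sum_{c}e^{j\theta_{irc}}\mb{v}(c)|^{2}$ of mean $1$. Distinct
monomials in the variables $e^{j\theta_{irc}}$ are orthonormal. Summing over
multi-indices $\alpha$ of total degree $p$, we thus obtain
\[
\Ex X_{r}^{p}=\sum_{\alpha}\binom{p}{\alpha}^{2}\prod_{c}|\mb{v}(c)|^{2\alpha_{c}}
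\le p!\sum_{\alpha}\binom{p}{\alpha}\prod_{c}|\mb{v}(c)|^{2\alpha_{c}}=p!.
\]
So Lemma~\ref{lem:rows} applies with $m=R$. For an integer $t\ge2$ with
$\mu\sqrt{t-1}\le1$, use it at order $\min(t,N_{c})$ to get
\[
\Pr\left(\delta_{t}(\sqrt{M}\mb{A}_{i})>\mu\sqrt{t-1}\right)
\le2N^{12t-1000(t-1)/32}\le2N^{-3t}.
\]
These bounds sum over $i$ and $t$ to at most $4MN^{-6}\le1/N$. Suppose that
none of these events occurs. We check that $\mathcal{F}_{2}$ holds.

If $\mu\le1$, then
$\max_{c,c'}|\mb{E}_{i}(c,c')|=\delta_{2}(\sqrt{M}\mb{A}_{i})\le\mu$. If
$\mu>1$, the bound on the entries follows from Observation I.

For the second inequality, if $\mu\ge\eta$, the bound on the entries already
gives
$|\mb{y}^{H}\mb{E}_{i}\mb{y}|\le\mu\|\mb{y}\|_{1}^{2}\le(\mu^{2}/\eta)\|\mb{y}\|_{1}^{2}$.
If $\mu<\eta$, take $t=1+\lfloor\eta^{2}/\mu^{2}\rfloor$. Then
$\delta_{t}(\sqrt{M}\mb{A}_{i})\le\mu\sqrt{t-1}\le\eta$ and
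$t-1\ge\eta^{2}/(2\mu^{2})$, so Lemma~\ref{lem:transfer} gives the
inequality.
\end{IEEEproof}

\begin{lemma}[Total Distortion]\label{lem:F3}
$\Pr(\overline{\mathcal{F}_{3}}\mid\mathcal{F}_{2})\le1/N$.
\end{lemma}
\begin{IEEEproof}
The event $\mathcal{F}_{2}$ depends only on the compression matrices. Fix
matrices for which it holds, a vector $\mb{x}\in\mathcal{N}_{N,k}$ and a sign
$\sigma\in\{-1,1\}$. With $\mb{D}_{i}$ as in Observation II, put
\[
\lambda=\frac{\eta}{4\mu^{2}\bar{g}^{4}},\qquad
\mb{F}_{i}=\sigma\lambda\mb{D}_{i}\mb{E}_{i}\mb{D}_{i},\qquad
\mb{B}_{i}=\mb{F}_{i}-\lambda\eta\mb{D}_{i}^{2}\preceq\mb{F}_{i}.
\]
Since $\mb{E}_{i}$ has zero diagonal and entries bounded by $\mu$,
\[
\mathrm{tr}(\mb{F}_{i})=0,\qquad
\|\mb{F}_{i}\|_{F}^{2}\le\lambda^{2}\mu^{2}\|\mb{D}_{i}\|_{F}^{4}\le\lambda\eta/4.
\]
For any $\mb{v}$, the Cauchy--Schwarz inequality gives
$\|\mb{D}_{i}\mb{v}\|_{1}\le\|\mb{D}_{i}\|_{F}\|\mb{v}\|\le\bar{g}\|\mb{v}\|$.
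The second inequality in $\mathcal{F}_{2}$, applied to $\mb{D}_{i}\mb{v}$,
therefore yields
\[
\mb{v}^{H}\mb{B}_{i}\mb{v}\le\frac{2\lambda\mu^{2}}{\eta}\|\mb{D}_{i}\mb{v}\|_{1}^{2}
\le\frac{\|\mb{v}\|^{2}}{2\bar{g}^{2}}\le\frac{\|\mb{v}\|^{2}}{2}.
\]
Thus Lemma~\ref{lem:gauss} applies to each RRH, and by independence
\[
\Ex\exp\bigl(\lambda M(\sigma Q(\mb{x})-\eta S(\mb{x}))\bigr)
=\prod_{i=1}^{M}\Ex\exp(\bxi_{i}^{H}\mb{B}_{i}\bxi_{i})\le e^{\lambda\eta M/4}.
\]
Markov's inequality and (\ref{eq:MR}) now give
\[
\Pr\bigl(\sigma Q(\mb{x})>\eta S(\mb{x})+\eta\bigr)\le e^{-3\lambda\eta M/4}
=\exp\left(-\frac{3\delta^{2}MR}{1024000\,\bar{g}^{4}\log N}\right)
\le\left(\frac{eN}{k}\right)^{-7k}.
\]
Sum over both signs and over the net. By (\ref{eq:net}), the total is at most
$2(eN/k)^{-k}\le2/(eN)\le1/N$, because $(eN/k)^{k}$ is increasing for
$1\le k\le N$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

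Let $m=\lfloor R/L\rfloor$, and divide the first $Lm$ rows of $\mb{A}_{1}$
into $L$ groups of $m$ rows. For a subcarrier $c$, the sum
$T=\sum_{r}\cos\theta_{1rc}$ over one group is symmetric, with
$\Ex T^{2}=m/2$ and $\Ex T^{4}\le3(m/2)^{2}$. The Paley--Zygmund inequality
states that $\Pr(Z\ge\frac12\Ex Z)\ge(\Ex Z)^{2}/(4\Ex Z^{2})$ for $Z\ge0$.
With $Z=T^{2}$ and the symmetry of $T$, it gives
$\Pr(T\ge\sqrt{m}/2)\ge1/24$.

Call $c$ \emph{aligned} if all $L$ group sums are at least $\sqrt{m}/2$ and
some user $u$ has $|h_{1u}^{[c]}|^{2}\ge\log K$. The last condition has
probability $1-(1-1/K)^{K}\ge\frac12$. So the number of aligned subcarriers is
binomial with mean $\nu\ge\frac12\,24^{-L}N_{c}\ge2k$. By Chebyshev's
inequality, it is less than $k$ with probability at most $4/\nu\le2/k$.

Given $k$ aligned subcarriers, choose such a user on each, and let
$\Theta_{\mathcal{T}}$ consist of the corresponding $k$ columns of $\Theta$.
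Let $\mb{w}\in\mathbb{C}^{MR}$ be the unit vector equal to $(Lm)^{-1/2}$ on
the first $Lm$ coordinates and zero elsewhere. Every entry of
$\Theta_{\mathcal{T}}^{H}\mb{w}$ has modulus at least
\[
\sqrt{\frac{\log K}{MR}}\cdot\frac{L\sqrt{m}/2}{\sqrt{Lm}}=\sqrt{\frac{L\log K}{4MR}}.
\]
The squared operator norm of $\Theta_{\mathcal{T}}$ is at most
$1+\delta_{k}(\Theta)$. Hence
$1+\delta_{k}(\Theta)\ge\|\Theta_{\mathcal{T}}^{H}\mb{w}\|^{2}\ge kL\log K/(4MR)$,
which proves the theorem.

\end{document}
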